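# Handles Bound GLASS: Nearly Tight Limits on Counting Subgraph Components in Every Connected Host

Claude

*Autonomous unpublished manuscript*

## Abstract

GLASS represents a subgraph by labeling its nodes, running a GNN on the host graph, and pooling. On any fixed host, one layer and three pooled integers give the density and cut ratio of every subgraph. We determine how far this guarantee extends to a third benchmark property, the number of connected components. The answer is a parameter of the host, its *handle number* $\tau_r$. An $h$-layer model that is correct on all induced subgraphs must pool at least $\tau_{2h+3}$ bits, whatever its hidden width and pretraining. The bound persists, up to a constant, under random features and virtual nodes. It is also nearly tight on every connected $n$-node host: with unrestricted hidden layers and decoder, $O(h\log n)$ layers and $O((\tau_{2h+3}+1)\log^3 n)$ bits suffice. In this model, we obtain a characterization of the host families on which constant depth and polylogarithmically many pooled bits are enough.

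## 1 Introduction

Many learning tasks ask about varying subsets of one fixed network. Consider a map of roads and a set of open junctions. To count the usable roads, each junction reports its open neighbors and the reports are added. Counting the mutually unreachable districts is different. Two distant closures on a bypass isolate the stretch between them, although neither does so alone and no junction sees both.

GLASS (Wang & Zhang, 2022) adds up local reports of this kind. Its Theorem 1 gives, for any host, a model that predicts density and cut ratio exactly. Component counting is another of its four synthetic tasks. GLASS scores perfectly on that dataset, but no guarantee is proved. Its competitor SubGNN (Alsentzer et al., 2020) receives the components as precomputed input.

The road example suggests an obstruction: a host with many long bypasses forces a large representation. The harder question is whether there are other obstructions. Dense hosts have many cycles, and deleting nodes can create long holes that the host's metric does not reveal.

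**Present work.** We formalize bypasses as handles and prove that, up to logarithmic factors, they are the only obstruction to small pooled representations. Theorem 1 gives the lower bound on each host. Theorem 2, our main result, nearly matches it on that same host. Both concern correctness on all induced subgraphs. Theorem 2 is an existence result and does not bound hidden width or running time.

## 2 Related Work

**Labeling trick.** Zhang et al. (2021) and Wang et al. (2025) study which node sets a labeled GNN can distinguish, assuming injective pooling. We study how large the pooled vector must be.

**Depth and width.** Loukas (2020) derives GNN lower bounds from distributed computing, including for subgraph connectivity. They limit the size of node states and use specially built graphs. Ours allow unlimited node states and are nearly tight on every host.

The closest result in spirit is that of Haeupler et al. (2021). They characterize the round complexity of subgraph connectivity on every known network with small messages, by finding set-disjointness gadgets in it. We adopt their goal of universal optimality. Their bottleneck, edge congestion, is absent here, and our inputs delete nodes, so our gadgets must be induced.

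**Sketching components.** The linear sketches of Ahn et al. (2012) use $O(n\log^3 n)$ bits for an unknown graph. On a known host, $n$ bits are trivially enough. For chordal graphs, the number of components is an alternating sum of clique counts (see Klusowski & Wu, 2018), so it is a sum of local terms. Our theorems describe how well local sums can do on arbitrary hosts.

**Coarse graph theory.** The coarse Erdős–Pósa theorem (Albrechtsen et al., 2026) finds either many distant fat cycles or a few balls meeting all of them. Such packings do not govern our problem. Two nodes joined by many long paths have no two disjoint cycles, yet they have many handles.

## 3 Preliminaries

The host $G=(V,E)$ is connected, with $V=\{1,\dots,n\}$ and $n\ge2$. We identify a node set $S$ with the subgraph it induces and write $c(S)$ for its number of components. Distances and diameters are always measured in $G$. The set $N_h(X)$ consists of the nodes within distance $h$ of $X$. Two sets *touch* if they intersect or are joined by an edge.

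Auxiliary multigraphs have *vertices* and *links*. Their cycle rank $\beta$ is the number of links outside a spanning forest. All implied constants are absolute.

**GLASS on a fixed host.** An *$h$-layer model* consists of a commutative monoid $(M,\oplus)$, arbitrary maps $\phi_v$ into $M$, and an arbitrary decoder $\rho$. It predicts $\rho(z_S)$, where

$$z_S=\bigoplus_{v\in S}\phi_v\big(S\cap N_h(v)\big).\tag{1}$$

This covers $h$ message passing layers with zero-one labels and any pretrained node embeddings, followed by sum or max pooling. Mean pooling needs one extra counter. Conversely, with distinct input embeddings and injective layers, the final embedding of $v$ determines $v$ and $S\cap N_h(v)$. A last node-wise map then realizes any $\phi_v$.

**Problem (Component Counting).** Find $W_h(G)$, the least value of $\log_2|M|$ among $h$-layer models with $\rho(z_S)=c(S)$ for all $S\subseteq V$.

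Pooling one-hot node identifiers gives $W_h(G)\le n$ with no message passing.

## 4 Handles Limit GLASS

**Definition 1.** *An induced path is **bare** over a node set $T$ if it is disjoint from $T$, both its ends have neighbors in $T$, and no interior node does. It is a **handle** of $T$ if, moreover, both ends have neighbors in one component of $T$.*

**Definition 2.** *Let $r\ge1$. A family of oriented paths is **$r$-separated** if no two touch and every first node has distance at least $r$ from every last node. The **handle number** $\tau_r(G)$ is the largest size of an $r$-separated family of handles of a common set $T$.*

Clearly $\tau_r(G)\le n/(r+1)$. Cutting a handle near both ends creates a component, and no shallow node embedding sees both cuts.

**Theorem 1.** *Let $h\ge1$ and $k=\tau_{2h+3}(G)$.*

*(a) $W_h(G)\ge k$.*

*(b) Allow an $h$-layer model to use randomness independent of $S$, and also to pool between layers and broadcast the result, as a virtual node does. If it outputs $c(S)$ with probability at least $2/3$ for each $S$, its poolings use $\Omega(k)$ bits in total.*

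*(c) Suppose (1) is an exact sum in $\mathbb R^d$ and $\rho$ is a ReLU network with $q\ge1$ hidden layers and $s$ units. If the error is always below $1/2$, then $d(q+1)\log_2(ks+1)\ge k$.*

*(d) If (1) is a sum in $\mathbb R^d$ and $\rho$ is affine, the error is at least $k/4$ on some $S$.*

The proof is in Appendix A.1. The bounds also hold for max-zero-one models that must be correct on a batch of one target.

## 5 Handles Are the Only Obstruction

### 5.1 A Nearly Matching Model on Every Host

**Theorem 2.** *Let $r,t\ge1$ be integers and $\kappa=\tau_r(G)+1$. Some model of the form (1), with $O(tr)$ layers and sum pooling, computes $c(S)$ for all $S$ using*

$$O\big(t^2\kappa^{1+2/t}\log n\big)\text{ pooled bits}.$$

*At the same depth, a single pooled integer approximates $c(S)$ within $O(t\kappa^{1+1/t})$ for all $S$.*

Taking $t=\lceil\log_2n\rceil$ shows that parts (a), (b) and (d) of Theorem 1 are tight up to logarithmic factors in depth and in size or error.

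**Corollary 1.** *If a model as in Theorem 1(b) counts components on $G$ with $h$ layers and $w$ pooled bits, then a deterministic model with one pooling does so with $O(h\log n)$ layers and $O((w+1)\log^3n)$ bits.*

**Corollary 2.** *A family of connected hosts admits exact component counting in model (1) with constant depth and $\operatorname{polylog}n$ bits if and only if $\tau_r\le\operatorname{polylog}n$ on the family for some constant $r$.*

### 5.2 The Construction

We cut the host into overlapping blocks along breadth-first levels. Three kinds of block cause trouble: those with several entrances from below, those containing a long arch, and those of large diameter. Each kind yields handles, so together they lie in a *hard region* covered by $O(\kappa)$ balls of radius $O(r)$.

Outside this region, inclusion–exclusion is exact except along $O(\kappa)$ tubes. One counter per tube tells whether the target passes through it. Inside the region, small components are counted locally, and large ones are described by a short list of overlaps. Appendices A.2–A.6 give the proof.

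## 6 Examples

The first examples are as cheap as density, up to constants when $r$ is fixed.

**Proposition 1.** *If $r\ge2$ and $G$ has no induced cycle of length at least $2r$, then $O(r)$ layers and $O(\log n)$ bits suffice.*

A planar host of degree four is already close to the worst case.

**Proposition 2.** *The $m\times m$ grid has $W_h=\Omega(n/h)$ for $1\le h\le m/2-3$. Every host has $W_h=O((1+n/h)\log^4n)$ for all $h\ge1$.*

Finally, logarithmic depth may save only a constant factor over pooling node identifiers.

**Proposition 3.** *There are arbitrarily large hosts of maximum degree four with $W_h=\Omega(n)$ for some $h=\Theta(\log n)$. On them, $W_h=\Omega(\tau_{2h+3}\log n)$.*

## 7 Conclusion

The exactness of GLASS for density and cut ratio extends cheaply to component counting precisely on hosts with few long handles. With unrestricted hidden layers, randomness and virtual nodes change the cost by at most logarithmic factors on any host. The exact logarithmic factors, and the corresponding characterization under bounded hidden width, remain open.

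## 8 Reproducibility Statement

There are no experiments. All proofs are in the appendix. Apart from textbook facts, they use only the set-disjointness bound stated in Appendix A.1.

## A Appendix

### A.1 Proof of Theorem 1

Take $(2h+3)$-separated handles $P_1,\dots,P_k$ of $T$. Let $a_i$ and $b_i$ be the second and second-to-last nodes of $P_i$. Then $\operatorname{dist}(a_i,b_j)\ge2h+1\ge3$ for all $i,j$.

For $x,y\subseteq[k]$, obtain $S(x,y)$ from $T\cup\bigcup_iP_i$ by deleting $a_i$ for $i\in x$ and $b_i$ for $i\in y$. The ends of each handle stay connected through $T$. Its middle becomes a new component exactly when both nodes are deleted. Hence

$$c(S(x,y))=c_0+|x\cap y|$$

for a constant $c_0$. No ball $N_h(v)$ contains both an $a_i$ and a $b_j$. Grouping the terms of (1) by whether the ball contains some $b_j$ gives

$$z_{S(x,y)}=\alpha(x)\oplus\gamma(y).\tag{2}$$

(a) The choices $y=\{i\}$ recover $x$ from $\alpha(x)$. Thus $|M|\ge2^k$.

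(b) Give $x$ to Alice and $y$ to Bob. Given the randomness and the earlier broadcasts, the state of $v$ depends only on $S\cap N_h(v)$. So every pooling splits as in (2), and the players simulate it by exchanging two monoid elements. They thereby decide whether $x\cap y=\emptyset$. With public randomness and error $1/3$, this requires $\Omega(k)$ bits (Kalyanasundaram & Schnitger, 1992).

(c) We count sign patterns as in Bartlett et al. (1998). As $u$ ranges over $\mathbb R^d$, the $k$ tests $\rho(u+\gamma(\{i\}))\ge c_0+1/2$ take all $2^k$ patterns. Any $m$ affine inequalities on $\mathbb R^d$ have at most $(m+1)^d$ truth patterns. Once the activation patterns of earlier layers are fixed, the next layer contributes at most $ks$ affine inequalities in $u$. So do the final tests. Hence $2^k\le(ks+1)^{d(q+1)}$.

(d) For $f(x,y)=c(S(x,y))$, we have

$$f([k],[k])-f([k],\emptyset)-f(\emptyset,[k])+f(\emptyset,\emptyset)=k.$$

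By (2), the same expression vanishes for the predictions. One of the four errors is therefore at least $k/4$. ∎

### A.2 Blocks and Corridors

Through Appendix A.6, put $k=\tau_r(G)$, $\kappa=k+1$ and $\ell=r+1$.

**Lemma 1.** *Take an $r$-separated family of bare paths over $T$. Form a multigraph $J$ on the components of $T$, with one link per path, joining a component adjacent to its first node to one adjacent to its last. Then $\beta(J)\le k$.*

*Proof.* Add the paths of a spanning forest of $J$ to $T$. The other $\beta(J)$ paths are handles of the enlarged set. ∎

The following decomposition is a version of breadth-first layering (Chepoi & Dragan, 2000) and of the Mapper graph (Singh et al., 2007).

Fix a node $o$. The *level* of a node is its distance from $o$. The *band* $L_i$ holds the levels in $[i\ell,(i+1)\ell)$. Put

$$A=\bigcup_{i\equiv0\ (4)}L_i,\qquad B=\bigcup_{i\equiv2\ (4)}L_i,$$

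so that $\operatorname{dist}(A,B)\ge\ell+1=r+2$.

- A *block* is a component of $V\setminus B$ or of $V\setminus A$, with the two kinds kept distinct. It lies in $L_{i-1}\cup L_i\cup L_{i+1}$, where its *height* $i$ is $0$ or $2$ modulo $4$, respectively.
- A *corridor* is a component of an odd band $L_j$. It lies in one block $X$ of height $j-1$ and one block $Y$ of height $j+1$. We call it an *entrance* of $Y$ and call $X$ a *parent* of $Y$. Its nodes of level $j\ell$ form its *floor*.

Let $Q$ be the multigraph whose vertices are the blocks and whose links are the corridors. Distinct intersecting blocks are adjacent in $Q$. Every path with at most $\ell$ edges lies in a block, since it cannot meet both $A$ and $B$. In particular, $Q$ is connected.

Shortest paths to $o$ show that there is one block of height $0$, the *root*, and that every other block has an entrance. Thus

$$\beta(Q)=\sum_{Y\ne\text{root}}(\#\text{entrances of }Y-1).\tag{3}$$

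**Lemma 2.** $\beta(Q)\le20k$.

*Proof.* Write $\beta=\beta(Q)$ and assume $\beta>0$. Take disjoint copies of $V\setminus B$ and $V\setminus A$, and contract every corridor in each. Join the two copies of each corridor $C$ by a link $e_C$. Contracting the components of the two halves would give $Q$. So this graph has a spanning tree $F$ omitting exactly $\beta$ of the links $e_C$. Call these links, and their corridors, *spare*.

Prune $F$ until all its leaves are among the $2\beta$ ends of spare links, keeping all these ends. Their degrees in $F$ now sum to at most $4\beta$.

Put each spare corridor into a set $I$ independently with probability $1/10$, and delete both copies of each member of $I$. In expectation, at most $0.4\beta$ links of $F$ vanish and $0.9\beta$ spare links survive.

Consider the graph formed by the surviving tree links and spare links. Its spare bridges, together with the surviving tree links, form a forest on the vertices of $F$. Hence the spare bridges are no more numerous than the vanished tree links. In expectation, then, at least $\beta/2$ spare links survive and lie on a cycle.

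Call a spare corridor $C$ *bypassed* if some path of $G$ joins a neighbor of $C$ in $A$ to a neighbor of $C$ in $B$ while avoiding $C$ and all members of $I$. A surviving cycle through $e_C$ supplies such a path. Being bypassed is independent of whether $C\in I$. So for some $I$, at least $\beta/20$ members of $I$ are bypassed.

In each of these corridors, take an induced path from a neighbor of one end of the bypass to a neighbor of the other. Within it, take a minimal subpath $P_C$ from a node adjacent to $A$ to a node adjacent to $B$. Let $T$ consist of the leftover nodes of these induced paths and all nodes outside the members of $I$.

By minimality and inducedness, each $P_C$ is bare over $T$. Its bypass makes it a handle. Distinct corridors do not touch, and $\operatorname{dist}(A,B)\ge r+2$, so the handles are $r$-separated. Thus $\beta/20\le k$. ∎

Call a block *simple* if it has exactly one entrance. By (3), at most $20k+1$ blocks are not simple.

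For a target $S$, define $Q_S$ in the same way as $Q$. Its vertices *over* a block $Y$ are the components of $S\cap Y$. Its links over a corridor $C$ are the components of $S\cap C$, each joining the two vertices that contain it. Every edge of $G$ lies in a block, and intersecting vertices are linked. Therefore $Q_S$ has exactly $c(S)$ components.

A link is *grounded* if it meets the floor of its corridor. If a link is not grounded, its lower vertex is the same node set and has degree one. So every link on a cycle is grounded.

### A.3 Arched Blocks and Wide Blocks

Suppose a block $Y$ of height $i$ and its parent are both simple. Call $Y$ *arched* if it contains an *arch*: an induced path that meets $L_i$ and meets the floor of the entrance exactly in its two ends.

**Lemma 3.** *At most $3k$ blocks are arched. Suppose $Y$ and its parent are simple and $Y$ is not arched. Then, for every $S$, each vertex of $Q_S$ over $Y$ has at most one grounded link over the entrance of $Y$.*

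*Proof.* Heights are even, so they fall into three classes modulo $6$. Fix one class, and choose an arch in each arched block $Y$ of that class. If $Y$ has height $i$, let $P_Y$ run along the arch from one end to its first node in $L_i$. Let $T$ consist of the remainders of the arches and the bands $L_{i-3}\cup L_{i-2}$ for all $i$ in the class.

Different arches do not touch, and each $P_Y$ is bare over $T$. Shortest paths to $o$ from the two ends of an arch cross $L_{i-2}$ and reach the unique entrance of the parent. That entrance is a connected subset of $L_{i-3}$, so $P_Y$ is a handle. First nodes have levels $(i-1)\ell$ and last nodes have levels $i\ell$, so the family is $r$-separated. The class thus has at most $k$ arched blocks.

Now suppose the second claim fails, and let $C$ be the entrance. Take a shortest path in $S\cap Y$ among those joining floor nodes in different components of $S\cap C$. It is induced, has no interior floor node, and leaves $C$. It is therefore an arch, a contradiction. ∎

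Call a block *wide* if its diameter exceeds $8\ell$. Choose a maximal collection of node pairs such that each pair lies in a block and all chosen nodes have mutual distance greater than $8\ell$. Call these nodes *pins*, and fix one block containing each pair.

**Lemma 4.** *There are at most $82k$ pairs. Every wide block has a node within distance $8\ell$ of a pin, and each of its nodes is within distance $16\ell+1$ of a pin.*

*Proof.* Consider the $m$ pairs whose blocks have heights in one class modulo $4$. Let $T$ be the union of all blocks in that class. Those blocks are its components.

Blocks of height at most $2$ are not wide, so each pair's block $Y$ has height $i\ge4$. For each of its pins, take the part in $L_{i-2}$ of a shortest path to $o$. This segment is bare over $T$ and stays within distance $4\ell-1$ of its pin. Hence no two segments touch. Their end levels show that they are $r$-separated.

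In the multigraph $J$ of Lemma 1, let each segment join the blocks containing the two neighboring nodes of its shortest path. It then joins $Y$ to a parent $H$ of a parent $X$ of $Y$.

Work in the real vector space with the blocks as a basis. Let $U$ be spanned by the differences of two parents of a common block. By (3), $\dim U\le20k$. Let $\pi$ be a linear map sending every non-root block to one of its parents. If the segments $\sigma,\sigma'$ of a pair lead through $X,X'$ to $H,H'$, then the boundary of $\sigma-\sigma'$ is

$$H-H'=(H-\pi X)+\pi(X-X')+(\pi X'-H')\in U+\pi U.$$

So $m$ independent vectors in the link space of $J$ have boundaries in a space of dimension at most $40k$. The kernel of the boundary map has dimension $\beta(J)$, which gives $\beta(J)\ge m-40k$. Lemma 1 yields $m\le41k$, and there are two classes.

In a wide block, the nodes farther than $8\ell$ from all pins form a set of diameter at most $8\ell$, by maximality. This set is not the whole block. If it is nonempty, it has a neighbor in the rest of the block. Both distance claims follow. ∎

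### A.4 Reduction to the Hard Region

*Mark* the non-simple blocks, the arched blocks, and the blocks fixed for the pairs. Let $K$ be the union of all descending paths in $Q$ that start at marked blocks. It is connected, since every block descends to the root.

If $u(Y)$ counts the links of $K$ ascending from $Y$, then

$$\sum_{Y\in K}(u(Y)-1)=\beta(K)-1\le20k.$$

Negative terms occur only at marked blocks. So only $O(\kappa)$ blocks have $u(Y)\ge2$. Mark these too.

Now $K$ splits into ascending *chains* with marked ends and unmarked interiors. There is one chain for each entrance of a marked block, so there are $O(\kappa)$ chains. Every link outside $K$ is the unique entrance of a block outside $K$. Thus the rest of $Q$ consists of trees, each attached to $K$ at one block.

A block is *hard* if its distance in $Q$ from some marked block is at most $10$, and *easy* otherwise. A corridor is *easy* if one of its ends is. The *hard region* $Z$ is the union of the hard blocks.

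**Lemma 5.** *Every wide block is within distance $9$ of a marked block in $Q$. The set $Z$ is covered by $\nu=O(\kappa)$ balls of radius $R=100\ell$.*

*Proof.* A wide block is joined to a pin by at most eight consecutive paths of at most $\ell$ edges. Each lies in a block, which proves the first claim.

As centers, take the pins and one node from each marked block. From a hard block, walk in $Q$ toward a nearest marked block, and stop at the first wide or marked block. At most ten blocks precede it, each of diameter at most $8\ell$. Each node of the final block is within $16\ell+1$ of a center. The total is at most $R$. ∎

The easy blocks of a chain, if there are any, form one interval $Y_1,\dots,Y_m$, listed upward. Call it a *tube*. Its neighbors $Y_0$ and $Y_{m+1}$ in the chain are at distance exactly $10$ from the set of marked blocks. So $Y_0,\dots,Y_{m+1}$ are unmarked and not wide.

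Let $C_j$ be the entrance of $Y_j$ for $1\le j\le m+1$, and let $C_{m+2}$ be the next corridor of the chain. For $j\le m+1$, call a link of $Q_S$ over $C_j$ *live* if it is grounded and its upper vertex meets $C_{j+1}$.

There is at most one live link over $C_j$. Indeed, two such links would share an upper vertex for the target $S\cup C_{j+1}$, contradicting Lemma 3.

The tube is *open* if, for each $1\le j\le m$, the corridors $C_j$ and $C_{j+1}$ carry live links with a common vertex. Its *ports* are the smallest nodes of the live links over $C_1$ and $C_{m+1}$, when these exist. Ports lie in $S\cap Z$.

**Lemma 6.** *A link of $Q_S$ that lies over an easy corridor and on a cycle is a live link of an open tube.*

*Proof.* Let $e$ be such a link, over a corridor $C$ with upper block $Y$. Traverse $e$ upward and follow the cycle until it first turns downward. The turning vertex has two grounded descending links. By Lemma 3, its block is marked, or is simple with a marked parent.

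The block $Y$ has distance at least $10$ from every marked block. So in both cases the ascent from $Y$ reaches a marked block after at least one step. Hence $C$ and the next corridor of the ascent belong to $K$. They are $C_j$ and $C_{j+1}$ for some tube, and $e$ is live.

Thus every cycle link over an easy corridor is live. At a vertex over any of $Y_1,\dots,Y_m$, all links lie over easy corridors. There the cycle must use the unique live link below and the unique live link above. It therefore traverses the whole tube, which is open. ∎

Add to the graph $S\cap Z$ one edge between the ports of each open tube. Let $c^*$ be the resulting number of components, and let $\omega$ be the number of open tubes.

**Lemma 7.** *For every $S$,*

$$c(S)=c^*+\omega+\sum_{Y\text{ easy}}c(S\cap Y)-\sum_{C\text{ easy}}c(S\cap C).\tag{4}$$

*Proof.* First, every edge inside $Z$ lies in a hard block. If one end is in $A\cup B$, its only block is hard and contains the other end. Otherwise both ends lie in one corridor, and hence in the same blocks. So the part of $Q_S$ over the hard blocks has the same components as $S\cap Z$.

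Write $v$ and $e$ for the two sums in (4). Let $b$ be the total number of easy blocks in open tubes. These tubes carry $b+\omega$ live links. Delete the other $e-b-\omega$ links over easy corridors. They are all bridges, by Lemma 6. What remains has $v-b$ isolated vertices over easy blocks and $c^*$ other components. Hence $c(S)+(e-b-\omega)=c^*+v-b$. ∎

### A.5 Components of the Hard Region

**Lemma 8.** *Let $X,X'\subseteq Z$ have distance at least $5R$. A family of pairwise non-touching connected sets, each meeting both $X$ and $X'$, has at most $k+\nu$ members.*

*Proof.* Let $T_1$ and $T_2$ be the unions of the balls of Lemma 5 that meet $X$ and $X'$, respectively. Their distance is at least $R\ge r+2$, and $T_1\cup T_2$ has at most $\nu$ components.

Within each of the $m$ given sets, take a shortest path from $N_1(T_1)$ to $N_1(T_2)$. These paths are bare over $T_1\cup T_2$ and $r$-separated. Lemma 1 gives $m-\nu\le k$. ∎

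We group the centers into colored *clusters* by ball carving (Awerbuch & Peleg, 1990). Each color starts with all $a$ uncolored centers active. Choose an active center, and let $a_j$ count the active centers within distance $15Rj$ of it. Some $0\le j<t$ has $a_{j+1}\le a^{1/t}a_j$. Make the inner $a_j$ centers a cluster of this color, and deactivate all $a_{j+1}$. Repeat until no center is active.

Clusters have diameter at most $30tR$, and distinct clusters of one color are more than $15R$ apart. Each color takes at least $a^{1-1/t}$ centers. By concavity, this lowers $a^{1/t}$ by at least $1/t$. So the number of colors is

$$\chi\le t\nu^{1/t}.$$

For a cluster $\Gamma$, its *core* is $Z\cap N_{R+1}(\Gamma)$ and its *zone* is $Z\cap N_{7R}(\Gamma)$. Its *rim* consists of the nodes of $Z$ at distance exactly $7R$ from $\Gamma$. These sets have the following properties:

- Every node and every edge of $Z$ lies in a core.
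- Zones have diameter at most $D=44tR$, and zones of one color do not touch.
- Each rim has distance at least $5R$ from every core of its color.

A component of $S\cap Z$ is *small* if its diameter is at most $D$, and *large* otherwise. The set $S\cap N_{D+1}(v)$ determines whether the component of $v$ is small. If it is, the same set determines that component. Let $S'$ be the union of the large components.

A *piece* of $\Gamma$ is a component of $S'\cap\operatorname{zone}(\Gamma)$ that meets $\operatorname{core}(\Gamma)$. We name it by $\Gamma$ and its smallest node. Two pieces, possibly equal, are *glued* if they share a node that lies in both cores.

**Lemma 9.** *The equivalence classes generated by gluing correspond to the large components. There are at most $\chi(k+\nu)$ pieces and at most $\chi^2(k+\nu)$ ordered glued pairs.*

*Proof.* Each $v\in S'$ determines a piece for every core containing it, and these pieces are mutually glued. The ends of an edge of $S'$ determine a common piece. Conversely, pieces are connected and glued pieces intersect. This proves the first claim.

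Fix an ordered pair of colors. For each glued pair of pieces, of clusters $\Gamma,\Gamma'$ with these colors, choose a shared node in both cores. Let $F$ be its component in $S'\cap\operatorname{zone}(\Gamma)\cap\operatorname{zone}(\Gamma')$. The set $F$ determines the glued pair, and distinct such sets do not touch.

Since $F$ has diameter at most $D$, it is a proper part of a large component. It therefore meets the rim of $\Gamma$ or of $\Gamma'$. Apply Lemma 8, with $X$ the nodes lying in cores of both colors and $X'$ the union of the rims of both colors. This gives at most $k+\nu$ glued pairs for this pair of colors. Each piece is glued to itself, which gives the bound on pieces. ∎

### A.6 Proof of Theorem 2

Call a function *local* if it has the form $\psi(S\cap X)$ for a fixed set $X$ of diameter $O(tr)$. An $O(tr)$-layer model can pool any sum of local functions with values in an abelian group. For each term, the smallest node of $S\cap X$, if there is one, contributes $\psi(S\cap X)-\psi(\emptyset)$. The decoder restores the constants.

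We pool three things.

1. **One counter** $\Lambda(S)$. It equals the number of small components plus $\sum_{Y\text{ easy}}c(S\cap Y)-\sum_{C\text{ easy}}c(S\cap C)$. Easy blocks are not wide, and each small component is counted at its smallest node. So all terms are local.
2. **One counter per tube.** It counts the indices $j$ at which the condition for being open fails. The $j$th term depends only on $S\cap(Y_j\cup Y_{j+1})$.
3. **A set of records.** Each ordered pair of clusters with intersecting cores lists its glued pairs of pieces. Each tube end that has a port lists its own name, together with either the smallest node of the port's small component or the name of a piece containing the port.

Each list in item 3 is local, and no record appears twice. By Lemma 9, the number of records is always at most some

$$s=O(\chi^2\kappa)=O(t^2\kappa^{1+2/t}).$$

We compress the records by power sums (see Eppstein & Goodrich, 2011). Encode the $n^{O(1)}$ possible records as distinct nonzero elements of a prime field $\mathbb F_p$, where $s<p\le n^{O(1)}$. Pool $(x,x^2,\dots,x^s)$ over the records $x$. Newton's identities recover the monic polynomial of degree $s$ whose roots are the records padded with zeros. So the decoder obtains all records.

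The $O(\kappa)$ counters each take $O(n)$ consecutive values and can be summed modulo $O(n)$. The total size is $O(t^2\kappa^{1+2/t}\log n)$ bits.

From the records, the decoder learns the number of large components and which ports share a component. From the tube counters, it learns which tubes are open. It therefore knows $\omega$, and also $c^*$ minus the number of small components. Adding both to $\Lambda(S)$ gives $c(S)$, by (4).

Finally, the $\omega$ added edges reduce the number of components by at most $\omega$. Equation (4) and Lemma 9 thus give

$$0\le c(S)-\Lambda(S)\le\chi(k+\nu)+\omega=O(t\kappa^{1+1/t}).$$

So $\Lambda$, pooled over the integers, is the required approximation. ∎

### A.7 Proofs of the Corollaries and Propositions

**Corollary 1.** Theorem 1(b) gives $\tau_{2h+3}=O(w+1)$. Apply Theorem 2 with $r=2h+3$ and $t=\lceil\log_2n\rceil$. Since $\kappa\le n$, we have $\kappa^{2/t}\le4$. ∎

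**Corollary 2.** Use Theorem 1(a) in one direction and Theorem 2 with $t=1$ in the other. ∎

**Proposition 1.** Close a handle by a shortest path through $T$ between its ends. If the ends have distance at least $r\ge2$, the result is an induced cycle of length at least $2r$. So $\tau_r=0$, and Theorem 2 applies with $t=1$. ∎

**Proposition 2.** Put $r=2h+3$, and number rows and columns from $0$. Let $T$ consist of column $0$ and the rows $j(r+2)$ for $j\ge0$. In columns $2,4,\dots$, take the vertical paths strictly between consecutive rows of $T$. Orient each away from the row with even $j$. These are $r$-separated handles, and their number is

$$\Big\lfloor\frac{m-1}{r+2}\Big\rfloor\Big\lfloor\frac{m-1}{2}\Big\rfloor=\Omega(n/h).$$

Theorem 1(a) gives the lower bound.

For the upper bound, use $W_h\le n$ when $h=O(\log n)$. Otherwise apply Theorem 2 with $t=\lceil\log_2n\rceil$ and $r=\Theta(h/t)$, using $\tau_r\le n/r$. ∎

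**Proposition 3.** We place a comparison of permutations inside a sparse host, in the spirit of Hajnal et al. (1988). Take the butterfly network with $2^h$ inputs and $h$ stages. Each stage consists of $2^{h-1}$ copies of $K_{2,2}$. Subdivide every edge once.

A *setting* chooses a perfect matching in each $K_{2,2}$. It keeps all original nodes and the subdivision nodes of the chosen edges. The kept nodes induce disjoint paths that realize a permutation from inputs to outputs. Each input has a unique forward route to each output, so the $2^{h2^{h-1}}$ settings give distinct permutations.

Take two copies of this network. Join corresponding inputs, and corresponding outputs, by paths of length $2h+1$. The host has maximum degree at most four and $n=\Theta(h2^h)$ nodes.

Let $S(x,y)$ use settings $x$ and $y$ in the two copies and include all joining paths. It has $2^h$ components exactly when $x=y$. No ball of radius $h$ meets both copies, so (2) holds and $\alpha$ must be injective. Hence $W_h\ge h2^{h-1}=\Omega(n)$, whereas $\tau_{2h+3}\le n/h=O(n/\log n)$. ∎
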